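# Minimax Limits of Learned Distribution-Preserving Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a codec with $R$ bits, trained on $n$ samples, can preserve the distribution of an unknown source on a $d$-dimensional cube. In the construction of Tschannen, Agustsson, and Lucic, the distribution mismatch is that of a learned generative model and does not depend on $R$. We determine how far this can be improved. For the maximum mean discrepancy with the inverse multiquadric kernel, the minimax mismatch over all sources is $2^{-R/d}/\sqrt n$ for deterministic encoders and $2^{-2R/d}/\sqrt n$ for randomized codecs, up to absolute constants. The second lower bound holds with unlimited shared randomness. The matching upper bound uses a shared random index with $n$ values, which can be dropped if $n\le 2^d$. We also find the minimax rates for Hölder critics of every smoothness, with a logarithmic gap at up to three critical values. For the Wasserstein distance, we find them when $d\ge3$ and the source has a Hölder density bounded below. All upper bounds are attained at distortion of optimal worst-case order.

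## 1 Introduction

Learned compression systems are commonly asked to produce reconstructions that are both close to the input and distributed like the data. Tschannen, Agustsson, and Lucic [1] formalized this as *distribution-preserving lossy compression* (DPLC). Their method first learns a generator $G^\star$. It then learns an encoder and a stochastic decoder whose output is constrained to follow the generator's distribution.

Their Theorem 1 gives two guarantees. For a metric distortion and a Lipschitz generator, the distortion approaches the generator's Wasserstein error exponentially fast in the rate. The distribution mismatch equals the generator's error at every rate.

Under the second guarantee, realism is limited by how well the source can be estimated from the training set. A codec has more information than a generative model, since it also sees a fresh sample. Indeed, the experiments in [1] show the mismatch decreasing with the rate. This leads to our question: *what is the smallest mismatch achievable with $n$ training samples and $R$ bits?*

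Two baselines are immediate. Consider the maximum mean discrepancy (MMD) and write $h=2^{-R/d}$. Ignoring the input and resampling the training set gives mismatch $O(n^{-1/2})$. Ignoring the training set gives $O(h)$ by rounding to a grid, or $O(h^2)$ by unbiased random rounding.

We show that the optimum is the *product* of the two baselines. In the worst case over sources on the cube, the best mismatch has order $h/\sqrt n$ for deterministic encoders, as used in [1]. For randomized codecs it has order $h^2/\sqrt n$. The constants do not depend on $d$, $n$, or $R$.

When $n\le2^d$, the faster rate needs no shared randomness. Private randomness at the encoder then doubles the exponent, although it is asymptotically useless for a known source compressed below its entropy [2]. We extend the analysis to Hölder critics and, for smooth positive densities with $d\ge3$, to the Wasserstein distance used in [1].

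**Outline.** Section 2 defines the problem and Section 3 states the results. Section 4 describes the training procedure. Related work is discussed in Section 5, and the proofs are in the appendices.

## 2 Problem formulation

**Notation.** Signals lie in $\mathcal X=[-\frac12,\frac12]^d$. We use the normalized inner product $\langle x,y\rangle=\frac1d\sum_i x_iy_i$ and its norm $|x|$. Thus $|x-y|^2$ is the squared error per coordinate, and $\mathcal X$ has diameter $1$. The ordinary Euclidean norm is $\|\cdot\|_2$. We write $\mu(f)=\int f\,d\mu$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that never depend on $n$ or $R$. Throughout, $n\ge1$ and $R\ge0$ are integers and
$$h=2^{-R/d}.$$

**Setup.** An $R$-bit codec may use a shared random variable $U$, drawn afresh for each input $X$ and independent of it. The encoder draws a message $W\in\{1,\dots,2^R\}$ given $(X,U)$. The decoder draws $\hat X\in\mathcal X$ from a distribution $D_{W,U}$. We write $K(x,\cdot)$ for the law of $\hat X$ given $X=x$, and $Kf(x)=\int f(y)K(x,dy)$. We consider two classes, indexed by $\gamma$.

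- **$\gamma=1$, deterministic encoders.** There is no $U$, and $W=E(X)$. The decoder may be stochastic. This is the model of [1].
- **$\gamma=2$, randomized codecs.** All codecs above are allowed.

**Learning to preserve the distribution.** A learner maps i.i.d. samples $X_1,\dots,X_n\sim P$, and possibly its own randomness, to a codec. With the trained codec held fixed, the reconstruction of a fresh $X\sim P$ has law $PK$. Its mismatch is the signed measure $\sigma=PK-P$. For a discrepancy $\Delta$ and a class of sources $\mathcal P$, define
$$\rho_\gamma(\Delta,\mathcal P)=\inf_{\text{learners for class }\gamma}\ \sup_{P\in\mathcal P}\ \big(\mathbb E\,\Delta(PK-P)^2\big)^{1/2}.\tag{1}$$
The expectation is over training, and $\rho_2\le\rho_1$. There is no distortion constraint in (1), so our lower bounds hold at every distortion.

We use three discrepancies.

- $\mathrm{MMD}(\sigma)^2=\iint\kappa\,d\sigma\,d\sigma$, where $\kappa(x,y)=1/(1+|x-y|^2)$ [3]. An inverse multiquadric kernel is also used in [1], there in latent space.
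- $\Delta_\alpha(\sigma)=\sup\{\sigma(f):\|f\|_{C^\alpha(\mathbb R^d)}\le1\}$ for $\alpha>0$. The norm is the maximum of the sup norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-Hölder constants of those of top order.
- $W_1(\sigma)$, the Wasserstein distance between $PK$ and $P$ for the cost $|x-y|$.

Let $\mathcal P_0$ contain all distributions on $\mathcal X$. For $s>0$, let $\mathcal P_s$ contain those with a density $p\ge\frac12$ that extends to a function of $C^s$ norm at most $2$.

## 3 Limits of learned distribution-preserving compression

**The generative baseline.** Suppose the output law is fixed by the training set, as under the constraint in [1, Theorem 1]. Then a zero-rate codec has the same mismatch. Such a system cannot do better than the value of (1) at $R=0$, whatever its rate.

**Arbitrary sources.** Our main result determines (1) at all rates.

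**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d,n\ge1$, $R\ge0$, and $\gamma\in\{1,2\}$,*
$$c\,\frac{2^{-\gamma R/d}}{\sqrt n}\ \le\ \rho_\gamma(\mathrm{MMD},\mathcal P_0)\ \le\ C\,\frac{2^{-\gamma R/d}}{\sqrt n}.$$
*The upper bounds are attained by learners that also satisfy $\mathbb E|X-\hat X|^2\le C\,2^{-2R/d}$ for every source. For $\gamma=2$, it suffices that $U$ be uniform on $\{1,\dots,n\}$. If $n\le2^d$, no shared randomness is needed.*

The proof is in Appendix B. The distortion has optimal order for the uniform source, by Lemma 2 there. Up to the constants, one more bit per coordinate is worth four times as much training data with a deterministic encoder. With a randomized codec it is worth sixteen times as much.

**Why the mismatch cannot be smaller.** A lossy codec moves its input, which tends to spread the distribution. To compensate, it must pull mass toward where the source is concentrated, and that location has to be estimated. We exhibit a prior on sources under which *every* learned channel on $\mathcal X$, with or without a rate constraint, satisfies
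$$\mathbb E|X-\hat X|^2\ \le\ 96\sqrt n\,\big(\mathbb E\,\mathrm{MMD}(\sigma)^2\big)^{1/2}.\tag{2}$$
Under this prior, a mismatch far below $n^{-1/2}$ forces the channel to be nearly lossless.

A deterministic encoder faces a second obstruction. Its conditional output law takes only $2^R$ values, so it has a bias of order $h$ at a typical input. For a source with $2n$ atoms, the biases at the unseen atoms cancel only to order $h/\sqrt n$.

**Rougher critics.** The same obstructions act at every spatial scale $2^{-j}$.

**Theorem 2.** *Fix $d\ge1$, $\alpha>0$, and $\gamma\in\{1,2\}$, and set*
$$r_j=2^{-j\alpha}\,\min\{1,2^jh\}^{\gamma}\,\min\{1,2^{jd/2}n^{-1/2}\},\qquad j=0,1,\dots$$
*Then, with constants depending only on $d$ and $\alpha$,*
$$\max_j r_j\ \lesssim\ \rho_\gamma(\Delta_\alpha,\mathcal P_0)\ \lesssim\ \sum_j r_j .$$
*The two sides have the same order unless $\alpha\in\{\gamma,\frac d2,\gamma+\frac d2\}$. At these values their ratio is $O(1+R+\log n)$. The upper bound is attained with $\mathbb E|X-\hat X|^2\lesssim h^2$.*

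The proof is in Appendix C. For $d>2\gamma$ and $b=n^{-1/d}$, the theorem gives the following rates.

| Critic smoothness | Order of $\rho_\gamma(\Delta_\alpha,\mathcal P_0)$ |
|---|---|
| $0<\alpha<\gamma$ | $\min\{b,h\}^\alpha$ |
| $\gamma<\alpha<d/2$ | $b^{\alpha-\gamma}\min\{b,h\}^\gamma$ |
| $d/2<\alpha<\gamma+d/2$ | $h^\gamma\max\{b,h\}^{\alpha-\gamma-d/2}/\sqrt n$ |
| $\alpha>\gamma+d/2$ | $h^\gamma/\sqrt n$ |

**The Wasserstein distance.** For smooth sources, a product law also holds in the distance used in [1].

**Theorem 3.** *Fix $d\ge3$ and $s>0$, and let $b=n^{-1/(2s+d)}$. For both $\gamma=1$ and $\gamma=2$, with constants depending only on $d$ and $s$,*
$$\rho_\gamma(W_1,\mathcal P_s)\asymp\begin{cases}\min\{b,h\}^{s+1},&s\le1,\\ b^{s-1}\min\{b,h\}^2,&s>1.\end{cases}$$
*The upper bound is attained with a deterministic encoder, no shared randomness, and $|X-\hat X|\le2h$.*

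The proof is in Appendix D. On $\mathcal P_s$, the rate-independent mismatch of an optimally learned generator is therefore of optimal order exactly when
$$R\le\frac{d}{2s+d}\log_2n+O(1).$$
Above this threshold, and for $s\ge1$, the best possible improvement is a factor of order $(h/b)^2$.

## 4 Training via one-sided rounding

**One-sided rounding.** Unbiased rounding increases the mean of every convex critic, and this error does not average out. We instead choose a codebook against one critic at a time. For $x\in\mathcal X$ and a distribution $q$ on $\mathcal X$, define
$$\ell(x,q)=\Big|\int(y-x)\,q(dy)\Big|+\int|y-x|^2\,q(dy)\ \le 2.$$

**Lemma 1.** *Let $g:\mathcal X\to\mathbb R$ be continuous and $0<\eta\le1$. There is a set $S\subset\mathcal X$ of at most $(64/\eta)^d$ points such that every $x\in\mathcal X$ has a distribution $q_x$ on $S$ with*
$$q_x(g)-g(x)+\frac{\ell(x,q_x)^2}{\eta^2}\ \le\ \eta^2 .$$

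The size of $S$ depends on neither the magnitude nor the smoothness of $g$. This matters because the critic below grows during training.

**Training procedure.** Let $\phi$ be a continuous map from $\mathcal X$ to a Hilbert space. Start from $V_0=0$ and, for $t=1,\dots,n$:

1. Choose a codec $K_t$ against the critic $\langle V_{t-1},\phi(\cdot)\rangle$. For $\gamma=1$, use a fixed grid partition and decode each cell to a minimizer of the critic on its closure. For $\gamma=2$, apply Lemma 1 to a multiple of the critic.
2. Set $V_t=V_{t-1}+K_t\phi(X_t)-\phi(X_t)$.

The output is $K=\frac1n\sum_tK_t$. For $\gamma=1$, all $K_t$ have the same encoder, so the decoder can draw $t$ privately. For $\gamma=2$, the index $t$ is the shared variable $U$.

**Proposition 1.** *Let $\omega>0$. Assume that*

- *for $\gamma=1$: $\|\phi(y)-\phi(x)\|\le\omega$ whenever $|x-y|\le2h$;*
- *for $\gamma=2$: $\|q(\phi)-\phi(x)\|\le\omega\max\{1,\ell(x,q)/h^2\}$ for all $x$ and $q$.*

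*Then there is a learner for class $\gamma$ with $\mathbb E\|\sigma(\phi)\|^2\lesssim\omega^2/n$ for every source $P$. For $\gamma=1$, it has $|X-\hat X|\le2h$. For $\gamma=2$, it has $\mathbb E\,\bar\ell^{\,2}\lesssim h^4$, where $\bar\ell=\int\ell(x,K(x,\cdot))\,P(dx)$, and $U$ can be taken uniform on $\{1,\dots,n\}$. All constants are absolute.*

Both statements are proved in Appendix A. We make no claim that the procedure is computationally efficient.

## 5 Related work

Distribution-preserving quantization was studied in [4, 5] before its use with generative models in [1]. It is a limiting case of the rate-distortion-perception tradeoff [6], surveyed in [7]. Theis and Agustsson [8] show that stochastic encoders with shared randomness can lower the distortion under perfect realism. Hamdi, Wagner, and Gündüz [2] show that private encoder randomness does not help asymptotically at rates below the entropy. These coding theorems treat the source as known. The separation in Theorem 1 comes from having to learn it.

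At $R=0$, our problem is distribution estimation, and our rates agree with the known ones for MMD [9], smooth critics [10], and the Wasserstein distance [11]. Related settings include simulating an unknown discrete source from short messages [12] and private sampling with a public prior [13]. We know of no earlier minimax rates for the mismatch of a trained codec jointly in $n$ and $R$.

The exponent $2$ is a statistical counterpart of Korovkin's saturation phenomenon for positive linear operators [14]. The classical argument fixes the operator before the function, whereas our channel depends on samples from the source. We handle this dependence with the integration by parts behind the van Trees inequality [15] and with Assouad's method [16].

The training loop follows Blackwell's approachability argument [17]. It is close to kernel herding [18] and to defensive forecasting and generation [19, 20]. The first step in the proof of Lemma 1 adapts Dudley's net for convex approximation [21] in Minty's coordinates [22], which Eckstein and Nutz [23] used to quantize transport plans. Unbiased rounding to a codebook is the subject of dual quantization [24]. Lemma 1 adds a one-sided guarantee for an arbitrary critic, together with a quadratic penalty on $\ell$, at no logarithmic cost in codebook size.

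## 6 Conclusion

We determined how far the rate-independent mismatch of [1] can be improved when the source is learned from samples. For MMD and arbitrary sources on the cube, the sampling and quantization errors multiply, and randomization doubles the exponent of the latter.

Two gaps remain. Theorem 2 has a logarithmic gap at its critical values. Also, for $n\gg2^d$ we do not know whether the randomized rate in Theorem 1 can be attained without shared randomness. It can always be attained by spending $\lceil\log_2n\rceil$ more bits to transmit $U$.

## A Proofs for Section 4

### Proof of Lemma 1

**One scale.** Let $f$ be continuous on $\mathcal X$ and let $0<\varepsilon\le1$. We first find a set $S(f,\varepsilon)\subset\mathcal X$ of at most $(4/\varepsilon)^d$ points such that, for all $|z|\le1$,
$$\min_{y\in S(f,\varepsilon)}\big[f(y)+|y-z|^2\big]\le\min_{y\in\mathcal X}\big[f(y)+|y-z|^2\big]+\varepsilon^2/2.\tag{3}$$
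For each $z$, choose a minimizer $y(z)$ on the right. The points $z+y(z)$ lie in the ball of radius $3/2$. Take a maximal collection of $z$ for which these points are more than $\varepsilon$ apart. By comparison of volumes, it has at most $(1+3/\varepsilon)^d$ elements. Let $S(f,\varepsilon)$ consist of the corresponding minimizers.

Given $z$ and $y=y(z)$, maximality provides a selected $z'$, with $y'=y(z')$, such that $|(z-z')+(y-y')|\le\varepsilon$. Optimality of $y'$ at $z'$ gives $f(y')-f(y)\le|y-z'|^2-|y'-z'|^2$. Hence
$$f(y')+|y'-z|^2-f(y)-|y-z|^2\le2\langle y-y',z-z'\rangle\le\varepsilon^2/2,$$
where we used $4\langle a,b\rangle\le|a+b|^2$. This proves (3).

**All scales.** Let $J$ be the least integer with $4^J\ge4/\eta^2$. For $0\le j\le J$, put $\varepsilon_j=2^j\eta/8<1$, and define
$$S=\bigcup_{j=0}^J S(4^{-j}g,\varepsilon_j).$$
This set has at most $\sum_j(32\cdot2^{-j}/\eta)^d\le(64/\eta)^d$ points.

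Fix $x$. For a distribution $q$ on $S$ and $(u,v)\in\mathbb R\times\mathbb R^d$ with $|v|\le u\le4/\eta^2$, set
$$L(q;u,v)=\int\big[g(y)-g(x)+\langle v,y-x\rangle+u|y-x|^2\big]q(dy)-\frac{u^2\eta^2}4.$$
Since $\ell\le2$, the maximum over $(u,v)$ is attained at $u=2\ell(x,q)/\eta^2$. It equals the left side of the inequality in the lemma.

Now fix $(u,v)$ and take the least $j\ge0$ with $4^j\ge u$, so that $4^j\le\max\{1,4u\}$. The point $z=x-v/(2\cdot4^j)$ satisfies $|z|\le1$. Replacing $u$ by $4^j$ bounds the integrand by
$$4^j\Big(\big[4^{-j}g(y)+|y-z|^2\big]-\big[4^{-j}g(x)+|x-z|^2\big]\Big).$$
By (3), for some $y\in S$ this is at most
$$4^j\varepsilon_j^2/2=16^j\eta^2/128\le\eta^2/128+u^2\eta^2/8.$$
Thus $\max_{u,v}\min_qL\le\eta^2/128$. The function $L$ is affine in $q$ and concave in $(u,v)$, and both domains are compact and convex. The minimax theorem gives the required $q_x$. ∎

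The slack between $\eta^2/128$ and $\eta^2$ lets us replace $g$ by a nearby member of a countable dense subset of $C(\mathcal X)$, and then $x$ by a point of a finite net. All choices can therefore be made measurable in $(g,x)$.

### Proof of Proposition 1

Let $\xi_t=V_t-V_{t-1}$ and $\bar\xi_t=\mathbb E[\xi_t\mid X_1,\dots,X_{t-1}]=(PK_t-P)(\phi)$. Then $n\sigma(\phi)=V_n-\sum_t(\xi_t-\bar\xi_t)$. Martingale differences are orthogonal, so
$$n^2\,\mathbb E\|\sigma(\phi)\|^2\le2\,\mathbb E\|V_n\|^2+2\sum_t\mathbb E\|\xi_t\|^2.\tag{4}$$

**Case $\gamma=1$.** Use $\lfloor1/h\rfloor^d\le2^R$ equal cubes, each of diameter at most $2h$. The choice of decoder gives $\langle V_{t-1},\xi_t\rangle\le0$, and $\|\xi_t\|\le\omega$ by assumption. Hence $\|V_n\|^2\le n\omega^2$, and (4) applies.

**Case $\gamma=2$.** Suppose first that $h>1/64$. Taking $q=\delta_y$ gives the hypothesis of the first case with $2\cdot64^2\omega$ in place of $\omega$. We use that learner, and $\bar\ell\le2\lesssim h^2$.

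Otherwise put $\eta=64h$ and $\Omega=64^2\omega$. Apply Lemma 1 to $g=\eta^2\Omega^{-2}\langle V_{t-1},\phi\rangle$ and let $K_t(x,\cdot)=q_x$. The codebook has at most $2^R$ points. With $\ell_t=\ell(X_t,K_t(X_t,\cdot))$, the lemma and the hypothesis give
$$2\langle V_{t-1},\xi_t\rangle\le2\Omega^2(1-\ell_t^2/\eta^4),\qquad\|\xi_t\|^2\le\Omega^2(1+\ell_t^2/\eta^4).$$
Adding these and summing over $t$ yields
$$\|V_n\|^2+\Omega^2\sum_t\ell_t^2/\eta^4\le3n\Omega^2 .$$
In particular, $\sum_t\|\xi_t\|^2\le4n\Omega^2$, and (4) gives $\mathbb E\|\sigma(\phi)\|^2\le14\,\Omega^2/n$. Finally, $\ell$ is convex in $q$, so $\mathbb E\bar\ell^{\,2}\le\frac1n\sum_t\mathbb E\ell_t^2\le3\eta^4$. ∎

## B Proof of Theorem 1

Let $\phi(x)=\kappa(x,\cdot)$ be the feature map into the reproducing kernel Hilbert space of $\kappa$, so that $\mathrm{MMD}(\sigma)=\|\sigma(\phi)\|$. The map $\phi$ is smooth. From $(1+r^2)^{-1}=1-r^2+r^4-\cdots$, its derivatives in a direction $v$ with $|v|=1$ satisfy
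$$\|\partial_v\phi\|^2=2,\qquad\|\partial_v^2\phi\|^2=24.\tag{5}$$

**Upper bounds.** By (5) and Taylor's formula, $\|\phi(y)-\phi(x)\|\le\sqrt2\,|x-y|$ and $\|q(\phi)-\phi(x)\|\le3\ell(x,q)$. Apply Proposition 1 with $\omega=3h^\gamma$. For $\gamma=2$, the mean squared error is at most $\mathbb E\bar\ell\lesssim h^2$.

Now suppose $n\le2^d$. If $R\ge d$, the encoder draws $U$, sends it using $d$ bits, and runs the codec for rate $R-d$. This replaces $h$ by $2h$. If $R<d$, then $h\le2h^2$ and the learner for $\gamma=1$ suffices.

The lower bounds use the following consequence of the rate constraint.

**Lemma 2.** *Every $R$-bit codec has a measure $\Lambda$ of mass $2^R$ such that $K(x,\cdot)\le\Lambda$ for all $x$. If $X$ has a density bounded by $e^d$, then $\mathbb E|X-\hat X|^2\ge h^2/1152$.*

*Proof.* Take $\Lambda=\mathbb E_U\sum_wD_{w,U}$. A ball of radius $r$ for $|\cdot|$ has volume at most $(\sqrt{2\pi e}\,r)^d$. Therefore
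$$\Pr(|X-\hat X|\le r)\le\int\Pr(|X-y|\le r)\,\Lambda(dy)\le2^R(12r)^d.$$
For $r=h/24$, this is at most $\frac12$. ∎

**Lower bound for $\gamma=2$.** Define
$$F(x)=-\frac1{1+|x|^2},\qquad T(x)=\frac{2x}{(1+|x|^2)^2},$$
$$H(x)=\langle x,T(x)\rangle-F(x)=\frac3{1+|x|^2}-\frac2{(1+|x|^2)^2}.$$
Here $T$ is the gradient of $F$ for $\langle\cdot,\cdot\rangle$. On $\mathcal X$ we have $|x|\le\frac12$. The second derivative of $F$ in any unit direction is thus at least $(2-6|x|^2)/(1+|x|^2)^3\ge\frac14$. Consequently $F(x)-F(y)-\langle T(y),x-y\rangle\ge|x-y|^2/8$, which rearranges to
$$\langle x,T(y)-T(x)\rangle\le H(y)-H(x)-|x-y|^2/8.\tag{6}$$

We next show that
$$|\sigma(T)|\le\sqrt2\,\mathrm{MMD}(\sigma),\qquad|\sigma(H)|\le6\,\mathrm{MMD}(\sigma).\tag{7}$$
The first bound follows from (5), because $\langle v,T(\cdot)\rangle=\partial_v\phi(0)$.

For the second, let $M_t$ be the MMD of $\sigma$ for the kernel $e^{-t|x-y|^2}$. Then $\mathrm{MMD}(\sigma)^2=\int_0^\infty e^{-t}M_t^2\,dt$ and $|\sigma(e^{-t|\cdot|^2})|\le M_t$. By Cauchy–Schwarz,
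$$\big|\sigma\big((1+|\cdot|^2)^{-2}\big)\big|\le\int_0^\infty te^{-t}M_t\,dt\le\sqrt2\,\mathrm{MMD}(\sigma).$$
Since $\|\phi(0)\|=1$ and $3+2\sqrt2<6$, this proves (7).

Let $P_\theta$ have density $p_\theta(x)\propto\exp(\sum_i\theta_ix_i)$ on $\mathcal X$, and let $m=m(\theta)$ be its mean. Draw the $\theta_i$ independently from the density $\cos^2(\pi\theta_i/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Note that $p_\theta\le e^d$ and $\partial_{\theta_i}p_\theta=(x_i-m_i)p_\theta$.

For a fixed kernel $K$, put $\sigma_\theta=P_\theta K-P_\theta$ and $A(\theta)=\sigma_\theta(T)\in\mathbb R^d$. Differentiating, and using (6), (7), and $|m|\le\frac12$, we obtain
$$\frac1d\sum_i\partial_{\theta_i}A_i=\mathbb E_\theta\langle X-m,T(\hat X)-T(X)\rangle\le7\,\mathrm{MMD}(\sigma_\theta)-\tfrac18\mathbb E_\theta|X-\hat X|^2.\tag{8}$$

Now let $K$ be learned. Given the training set and the learner's randomness, $K$ does not depend on $\theta$. The joint density of $\theta$ and the training set has score
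$$\zeta_i=-\pi\tan(\pi\theta_i/2)+\sum_{t=1}^n(X_{t,i}-m_i),\qquad\mathbb E\zeta_i^2\le\pi^2+n/4.$$
The prior vanishes at $\theta_i=\pm1$, so integration by parts gives $\mathbb E\,\partial_{\theta_i}A_i=-\mathbb E[\zeta_iA_i]$. Averaging (8) and using (7) again,
$$\tfrac18\mathbb E|X-\hat X|^2\le7\,\mathbb E\,\mathrm{MMD}+\mathbb E\langle\zeta,A\rangle\le\Big(7+\sqrt{2\pi^2+n/2}\Big)\big(\mathbb E\,\mathrm{MMD}^2\big)^{1/2}.$$
The prefactor is at most $12\sqrt n$, which proves (2). Lemma 2 now gives $\rho_2\gtrsim h^2/\sqrt n$.

**Lower bound for $\gamma=1$.** Draw $Z_1,\dots,Z_{2n}$ independently and uniformly from $\mathcal X$, and take
$$P=\frac1{2n}\sum_{i=1}^{2n}\delta_{Z_i}.\tag{9}$$
Generate the training set by drawing $n$ uniform indices. Condition on these indices, the atoms they select, and the learner's randomness. The codec is now fixed, and at least $n$ atoms remain independent and uniform.

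With $\xi=K\phi-\phi$, we have $\sigma(\phi)=\frac1{2n}\sum_i\xi(Z_i)$. The conditional mean of $\mathrm{MMD}^2$ is therefore at least $\operatorname{Var}\xi(Z)/(4n)$. Here $Z$ is uniform and $\operatorname{Var}$ is the expected squared distance from the mean.

Since $K\phi(Z)$ is a function of $E(Z)$, the law of total variance gives
$$\operatorname{Var}\xi(Z)\ge\mathbb E\operatorname{Var}\big(\phi(Z)\mid E(Z)\big)=\tfrac12\mathbb E\|\phi(Z)-\phi(Z')\|^2,$$
where $Z'$ is a conditionally independent copy of $Z$ given $E(Z)$.

For $r=|z-z'|\le1$, we have $\|\phi(z)-\phi(z')\|^2=2r^2/(1+r^2)\ge r^2$. The channel $Z\mapsto Z'$ is itself an $R$-bit codec. Lemma 2 yields $\mathbb E\,\mathrm{MMD}^2\ge h^2/(96^2n)$. ∎

## C Proof of Theorem 2

**Upper bound.** We use a sufficiently regular compactly supported wavelet basis [25], normalized in sup norm, with the scaling functions included at level $0$. Its elements $e_{jm}$ have the following standard properties.

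- Their derivatives of order $i\le2$ are $O(2^{ij})$.
- At level $j$, $O(2^{jd})$ supports meet $\mathcal X$, and each point lies in $O(1)$ supports.
- If $\|f\|_{C^\alpha}\le1$, then $f=\sum_{j\ge0}f_j$ uniformly, where $f_j=\sum_mf_{jm}e_{jm}$ and $|f_{jm}|\lesssim2^{-j\alpha}$.

Let $\Phi_j$ be the vector of level-$j$ wavelets whose supports meet $\mathcal X$. Put $a_j=\min\{1,2^jh\}^\gamma$ and $\beta_j=2^{j(d/2-\alpha)}$. The first two properties give
$$\|\Phi_j(y)-\Phi_j(x)\|_2\lesssim\min\{1,2^j|x-y|\},\qquad\|q(\Phi_j)-\Phi_j(x)\|_2\lesssim\min\{1,4^j\ell(x,q)\}.$$
Thus $\Phi_j$ satisfies the hypothesis of Proposition 1 with $\omega\lesssim a_j$.

Let $J=\lfloor d^{-1}\log_2n\rfloor$ and $B=\sum_{j\le J}\beta_ja_j$. Apply the proposition to
$$\phi=\big(\sqrt{\beta_j/a_j}\,\Phi_j\big)_{j\le J},\qquad\omega^2\lesssim B.$$
The coefficient vector of $f_j$ on $\mathcal X$ has Euclidean norm $O(\beta_j)$. Hence $\sum_{j\le J}f_j$ is the Euclidean inner product of $\phi$ with a vector of squared norm $O(B)$. Uniformly over $f$, these levels contribute $O(\sqrt B\,\|\sigma(\phi)\|_2)$ to $\sigma(f)$. In root mean square, this is at most a constant times $B/\sqrt n=\sum_{j\le J}r_j$.

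For $j>J$, apply the derivative bounds directly to $f_j$. They give $|\sigma(f_j)|\lesssim r_j$ for $\gamma=1$, and $|\sigma(f_j)|\lesssim r_j(1+\bar\ell/h^2)$ for $\gamma=2$. Summing and using $\mathbb E\bar\ell^{\,2}\lesssim h^4$ proves the upper bound. The distortion bound follows from Proposition 1 as before.

The function $j\mapsto\log_2r_j$ is concave and piecewise linear, with slopes among $\gamma+\frac d2-\alpha$, $\gamma-\alpha$, $\frac d2-\alpha$, and $-\alpha$. If none of these vanishes, the sum is comparable to its largest term. In all cases the terms decay geometrically beyond $j=\max\{R,\log_2n\}/d$. This proves the claims about the ratio.

**Lower bound.** Since $r_0\lesssim r_1$, it suffices to apply the next lemma with $s=0$ and $k=2^j$.

**Lemma 3.** *For $\alpha>0$, $s\ge0$, and every integer $k\ge2$, with constants depending only on $d,\alpha,s$,*
$$\rho_2(\Delta_\alpha,\mathcal P_s)\gtrsim k^{-\alpha}\min\{1,hk\}^2\min\{k^{-s},\sqrt{k^d/n}\},\tag{10}$$
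$$\rho_1(\Delta_\alpha,\mathcal P_0)\gtrsim k^{-\alpha}\min\{1,hk\}\,\min\{1,\sqrt{k^d/n}\}.\tag{11}$$

*Proof.* Partition $\mathcal X$ into $k^d$ equal cubes $Q$ with centers $z_Q$. Fix an even smooth function $\chi:\mathbb R^d\to[0,1]$, compactly supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. With $u=k(x-z_Q)$, define
$$\chi_Q(x)=\chi(u),\qquad\psi_Q(x)=\chi(u)\,u\in\mathbb R^d,\qquad Q^\circ=\{x:u\in[-\tfrac14,\tfrac14]^d\},$$
$$\|\sigma\|_Q=|\sigma(\chi_Q)|+\sum_{i=1}^d\big(|\sigma(\psi_{Q,i})|+|\sigma(\psi_{Q,i}^2)|\big).$$
A signed sum over $Q$ of any one of these bump functions has $C^\alpha$ norm $O(k^\alpha)$, because the supports are disjoint. Hence
$$\Delta_\alpha(\sigma)\gtrsim k^{-\alpha}\sum_Q\|\sigma\|_Q.\tag{12}$$
Put $\varepsilon=c_0\min\{1,hk\}$, where $c_0=c_0(d)\le\frac12$ is small.

*Proof of (10).* Take $\Lambda$ from Lemma 2. Call $Q$ *light* if $\Lambda(Q)\le4(hk)^{-d}$. For every codec, at least three quarters of the cubes are light.

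Consider the pairs $(x,y)$ with $x\in Q^\circ$ and $\|\psi_Q(y)-\psi_Q(x)\|_2\le\varepsilon$. For each $y$, the admissible $x$ have volume $O(\varepsilon^dk^{-d})$. This set of $x$ is the same for all $y\notin Q$, since $\psi_Q(y)=0$ there. Under $dx\,K(x,dy)$, the pairs therefore have mass $O(\varepsilon^dk^{-d}(1+\Lambda(Q)))$. For light $Q$ and small $c_0$, this is at most half the volume of $Q^\circ$. Thus
$$\int_{Q^\circ}\!\int\|\psi_Q(y)-\psi_Q(x)\|_2^2\,K(x,dy)\,dx\gtrsim\varepsilon^2k^{-d}\quad\text{for light }Q.\tag{13}$$

Draw labels $\theta_Q$ independently and uniformly from $\{0,\dots,d\}$. With the convention $\psi_{Q,0}=0$, let
$$p_\theta=1+\delta\sum_Q\psi_{Q,\theta_Q},\qquad\delta=c_1\min\{k^{-s},\sqrt{k^d/n}\}.$$
Each bump integrates to zero, so $p_\theta\in\mathcal P_s$ for small $c_1$.

Fix $Q$ and all the other labels. Let $P^i$ be the source with $\theta_Q=i$, and let $\sigma^i=P^iK-P^i$ for a fixed $K$. For $\psi=\psi_{Q,i}$, we have $dP^i/dP^0=1+\delta\psi$. It follows that $\sigma^i(\psi)-\sigma^0(\psi)=\delta\,\mathbb E_{P^0}[\psi(X)(\psi(\hat X)-\psi(X))]$, or equivalently
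$$\delta\,\mathbb E_{P^0}\big(\psi(\hat X)-\psi(X)\big)^2=\delta\,\sigma^0(\psi^2)+2\sigma^0(\psi)-2\sigma^i(\psi).$$
The density of $P^0$ equals $1$ on $Q$. Summing over $i$ and using (13) gives
$$\sum_{i=0}^d\|\sigma^i\|_Q\gtrsim\delta\varepsilon^2k^{-d}\,\mathbf 1\{Q\text{ is light}\}.\tag{14}$$

Let $\mu_i$ be the law of the training set and the learner's randomness under $P^i$. Then $\mathrm{KL}(\mu_i\|\mu_0)\le n\delta^2k^{-d}\le c_1^2$. By Pinsker's inequality, for small $c_1$ each $\mu_i$ is within $1/(4d)$ of $\mu_0$ in total variation. The common part $\mu=\min_i\mu_i$ then has mass at least $\frac34$. So $\mu(G)\ge\mu_i(G)-\frac14$ for every event $G$ and every $i$.

Integrate (14) against $\mu$, use $\mu\le\mu_i$ on the left, and average over the other labels. This yields
$$\mathbb E\|\sigma\|_Q\ge c_2\,\delta\varepsilon^2k^{-d}\big(\Pr(Q\text{ is light})-\tfrac14\big),$$
where $c_2>0$ and both sides refer to the full prior. Since $\sum_Q\Pr(Q\text{ is light})\ge\frac34k^d$, we get $\mathbb E\sum_Q\|\sigma\|_Q\gtrsim\delta\varepsilon^2$. With (12), this proves (10).

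*Proof of (11).* Use the prior (9). Condition on the sampled indices, the learner's randomness, and all atoms except $n$ unseen ones, which we relabel $Z_1,\dots,Z_n$. The codec is now fixed.

Say that a message $w$ *belongs to* $Q$ if $D_w(\chi_Q)>\frac12$. Each message belongs to at most one cube. Hence at least half of the cubes have at most $2(hk)^{-d}$ messages. Fix such a cube, and put $\Psi=(\chi_Q,\psi_Q)$ and $\xi=K\Psi-\Psi$.

Let $z'\notin Q$, so that the first coordinate of $\xi(z')$ is nonnegative. For $z\in Q^\circ$ there are two cases.

- If $E(z)$ does not belong to $Q$, the first coordinate of $\xi(z)$ is at most $-\frac12$. Hence $\|\xi(z)-\xi(z')\|_2\ge\varepsilon$.
- If $E(z)=w$ belongs to $Q$, then $\xi(z)=D_w(\Psi)-(1,k(z-z_Q))$. For each $w$, this is within $\varepsilon$ of $\xi(z')$ only on a set of volume $O(\varepsilon^dk^{-d})$.

For small $c_0$, the exceptional sets cover at most half of $Q^\circ$. For independent uniform $Z,Z'$, it follows that $\Pr(\|\xi(Z)-\xi(Z')\|_2\ge\varepsilon)\gtrsim k^{-d}$.

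Let $Z_i'$ be independent copies of the $Z_i$, and let $N$ count the $i\le n$ with $\|\xi(Z_i)-\xi(Z_i')\|_2\ge\varepsilon$. The vector $2n\,\sigma(\Psi)$ equals $\sum_{i\le n}\xi(Z_i)$ plus a constant. Symmetrization and Khintchine's inequality give
$$\mathbb E\|\sigma\|_Q\ge\frac1{4n}\,\mathbb E\Big\|\sum_{i\le n}\big(\xi(Z_i)-\xi(Z_i')\big)\Big\|_2\gtrsim\frac\varepsilon n\,\mathbb E\sqrt N.$$
The variable $N$ is binomial with mean $\lambda\gtrsim nk^{-d}$. By Hölder's inequality,
$$\mathbb E\sqrt N\ge(\mathbb EN)^{3/2}(\mathbb EN^2)^{-1/2}\ge\lambda/\sqrt{1+\lambda}.$$
Summing over the chosen cubes gives $\mathbb E\sum_Q\|\sigma\|_Q\gtrsim\varepsilon\min\{1,\sqrt{k^d/n}\}$. With (12), this proves (11). ∎

## D Proof of Theorem 3

**Lower bound.** By Kantorovich–Rubinstein duality, $W_1\gtrsim\Delta_1$. Apply (10) with $\alpha=1$. Take $k=\lceil2/b\rceil$ if $s>1$, and $k=\lceil2/\min\{b,h\}\rceil$ if $s\le1$. Since $\rho_1\ge\rho_2$, this covers both classes.

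**A density estimate.** Let $\mathcal D_j$ be the partition of $\mathcal X$ into cubes of side $2^{-j}$, and let $J=\lceil\log_2(1/b)\rceil$. On each cube of $\mathcal D_J$, take the rescaled copy of a fixed orthonormal basis of the polynomials of degree at most $\lceil s\rceil-1$. Denote all these functions by $e_m$, and set
$$\hat p=\sum_m\Big(\frac1n\sum_te_m(X_t)\Big)e_m.$$
The integral of $\hat p$ over any cube of $\mathcal D_j$, $j\le J$, is that cube's empirical frequency.

For each $Q\in\mathcal D_J$ and each fixed $r\ge2$,
$$\Big(\mathbb E\sup_Q|\hat p-p|^r\Big)^{1/r}\lesssim b^s,\qquad\Big(\mathbb E\sup_Q\|\nabla(\hat p-p)\|_2^r\Big)^{1/r}\lesssim b^{s-1}\ \text{ if }s>1.\tag{15}$$
To see this, note that the projection is bounded in sup norm and reproduces the Taylor polynomial of $p$, so the bias is $O(b^s)$. Since $nb^d\ge1$, Rosenthal's inequality bounds the $L^r$ error of each coefficient by $O(n^{-1/2})$. There are $O(1)$ basis functions on $Q$, each of size $O(b^{-d/2})$, and $(nb^d)^{-1/2}=b^s$. Differentiating a polynomial on $Q$, or the Taylor remainder, costs a factor $O(1/b)$ in these bounds.

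Let $\tilde p=\hat p$ if $\inf\hat p\ge\frac14$, and $\tilde p=1$ otherwise. Let $\tilde P$ be the corresponding distribution. By (15) with large $r$ and a union bound, the second case has probability $O(b^{2s+2})$. The following bounds therefore hold in root mean square:
$$\|\tilde p-p\|_{L^1}\lesssim b^s,\qquad\|\nabla(\tilde p-p)\|_{L^1}\lesssim b^{s-1}\ \text{ if }s>1,\tag{16}$$
$$\sum_{Q\in\mathcal D_j}|\tilde P(Q)-P(Q)|\lesssim2^{jd/2}n^{-1/2}+b^{s+1}\quad\text{for }j\le J.\tag{17}$$
Gradients are taken inside the cubes of $\mathcal D_J$.

**The codec.** Let $I=\lfloor R/d\rfloor$. The encoder sends the cube $A\in\mathcal D_I$ that contains $X$. The decoder samples from $\tilde P(\cdot\mid A)$. Then $|X-\hat X|\le2h$, and the output law $\nu=PK$ gives each $A$ exactly the mass $P(A)$.

**Case $I\le J$.** Here $h\gtrsim b$. We use the dyadic transport bound [26],
$$W_1(\nu-P)\lesssim\sum_{j\ge1}2^{-j}\sum_{Q\in\mathcal D_j}|\nu(Q)-P(Q)|.$$
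The terms with $j\le I$ vanish. For $j>I$, we have $\sum_{Q\subset A}|\nu(Q)-\tilde P(Q)|=|P(A)-\tilde P(A)|$. The inner sum is therefore at most $2\sum_{Q\in\mathcal D_j}|\tilde P(Q)-P(Q)|$.

Use (17) for $j\le J$ and (16) for $j>J$. Since $d\ge3$, the root mean square of $W_1$ is $O(b^{1-d/2}n^{-1/2}+b^{s+1})=O(b^{s+1})$.

**Case $I>J$.** Here $h\le b$. Transporting within each cube $A$ gives $W_1(\nu-P)\lesssim h\|\nu-P\|_{L^1}$.

If $s\le1$, then $\tilde p$ is constant on $A$, so $\nu$ is uniform on $A$. Hölder continuity gives $\|\nu-P\|_{L^1}\lesssim h^s$, and $W_1\lesssim h^{s+1}$.

If $s>1$, put $v=\tilde p/p\ge\frac18$. On $A$, the density of $\nu$ is $pv/\bar v_A$, where $\bar v_A\ge\frac18$ is the $P$-average of $v$ over $A$. Since $\frac12\le p\le2$, the $L^1$ Poincaré inequality on $A$ gives
$$\int_A|pv/\bar v_A-p|\ \lesssim\ h\int_A\|\nabla v\|_2\ \lesssim\ h\int_A\big(\|\nabla(\tilde p-p)\|_2+|\tilde p-p|\big).$$
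The last step uses $v-1=(\tilde p-p)/p$. Summing over $A$ and applying (16), the root mean square of $W_1$ is $O(h^2b^{s-1})$. ∎
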